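# ERGODIC CONTROL OF SWITCHING DIFFUSIONS: A NECESSARY AND SUFFICIENT CONDITION FOR PATHWISE OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider pathwise ergodic control of nondegenerate switching diffusions with finitely many irreducibly coupled modes, a compact action space and a continuous nonnegative cost. One stable Markov policy of finite cost is assumed to exist, but neither blanket stability nor near-monotonicity is required. We prove that the least achievable lower limit of the pathwise average cost is $\min\{\rho^*,\rho_\infty\}$. Here $\rho^*$ is the value over stable Markov policies, and $\rho_\infty$ is a cost at infinity, defined by an integral test on a single excursion. This yields a necessary and sufficient condition for a stable, nonrandomized Markov policy to be almost surely optimal against the lower limit of the average cost of every admissible policy. The Hamilton-Jacobi-Bellman (HJB) equations have a solution, unique up to a constant in a natural class, whenever $\rho^*$ is attained. If $\rho^*<\rho_\infty$, its minimizing selectors are exactly the stable optimal policies.

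*AMS(MOS) subject classifications:* 93E20, 60J60, 60F15.

*Key words:* Switching diffusions, pathwise average cost, escape of mass, integral test, Hamilton-Jacobi-Bellman equations.

## 1. Introduction

A controlled switching diffusion is a process $Z(t)=(X(t),S(t))$ in $\mathbb R^d\times\mathcal S$, $\mathcal S=\{1,\dots,N\}$, which obeys

$$dX(t)=b\big(Z(t),u(t)\big)dt+\sigma\big(Z(t)\big)dW(t),\tag{1.1}$$

$$P\big(S(t+\delta t)=j\mid S(t)=i,\ \text{the past up to }t\big)=\lambda_{ij}\big(X(t),u(t)\big)\delta t+o(\delta t),\quad j\ne i.\tag{1.2}$$

A policy $u(\cdot)$ is judged along each sample path by the behavior for large $T$ of

$$J(T)=\frac1T\int_0^T c\big(Z(t),u(t)\big)dt.\tag{1.3}$$

Let $\rho^*$ be the infimum of the long-run average cost over the stable Markov policies. Ghosh, Arapostathis and Marcus [12], extending the work of Borkar and Ghosh [7], found a stable, nonrandomized Markov policy under which $J(T)\to\rho^*$ almost surely (a.s.), and proved that

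$$\liminf_{T\to\infty}J(T)\ge\rho^*\quad\text{a.s., under every admissible policy.}\tag{1.4}$$

This is what we mean by a.s. optimality. They also characterized the optimal policies through the HJB equations. They assume either that the cost exceeds $\rho^*$ near infinity in every mode (near-monotonicity), or that a Lyapunov condition makes all policies stable.

Later work has enlarged the list of sufficient conditions. The theory under the two classical hypotheses is collected in [4]; see [3], [17] for more recent results on switching diffusions. For a single mode, Arapostathis, Biswas and Pang [2] treated the expected cost under a mixed hypothesis: the cost is coercive on part of the space, and a Lyapunov inequality controls the rest. The work closest to ours is that of Arapostathis [1], who obtained (1.4) under a stronger form of this hypothesis; it was extended to jump diffusions in [5]. For Markov chains, a counterexample of Cavazos-Cadena, Montes-de-Oca and Sladký [8] shows that the expected and pathwise problems can differ.

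We determine exactly when the conclusion of [12] holds, under Assumptions 3.1 and 3.2 below. Fix $a>0$ and $\theta\ge0$, and start the process with $\|X(0)\|\le a$. Let $\alpha$ be the first time at which $\|X\|=2a$, and let $\beta\le\infty$ be the first later time at which $\|X\|=a$. To the excursion $[\alpha,\beta)$ we attach a *gain* and a *load*,

$$G=\sup_{\alpha\le t<\beta}\int_\alpha^t(\theta-c)\,ds,\qquad H=1+\int_\alpha^\beta(1+c)\,ds.\tag{1.5}$$

We say that the test $\mathrm T(a,\theta)$ holds if there is a nonincreasing integrable function $g:\mathbb R_+\to\mathbb R_+$ such that

$$P(G>r)\le E\int_r^{r+H}g(s)\,ds,\qquad r\ge0,\tag{1.6}$$

for all such initial states and all admissible policies. The *cost at infinity* is

$$\rho_\infty=\sup\big\{\theta\ge0:\ \mathrm T(a,\theta)\text{ holds for arbitrarily large }a\big\}\in[0,\infty].\tag{1.7}$$

The test allows excursions that never end and gains of infinite mean, provided that every attempt at a large gain carries enough risk of a large load. Our results are as follows.

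1. Every admissible policy has $\liminf J(T)\ge\min\{\rho^*,\rho_\infty\}$ a.s., and some policy attains equality (Theorem 5.1).
2. A stable, nonrandomized, a.s. optimal Markov policy exists if and only if either $\rho^*<\rho_\infty$, or $\rho^*=\rho_\infty$ and some minimizing sequence does not lose all its mass (Theorem 5.2). The strict inequality is equivalent to the persistence of this conclusion under small, compactly supported changes of the cost (Theorem 5.3).
3. Attainment of $\rho^*$ alone gives a solution of the HJB equations, unique up to a constant in a suitable class (Theorem 6.1). If $\rho^*<\rho_\infty$, its minimizing selectors are exactly the stable a.s. optimal policies (Theorem 6.2).

To our knowledge these statements are new even for $N=1$. The necessity assertions refer to (1.4). We do not claim them for the expected cost, or for a comparison of upper limits only.

Comparing an infimum with a value at infinity is the idea of concentration-compactness [16], and inequalities accounting for escaping mass are familiar in ergodic optimization [19]. The test (1.6) is modeled on the criteria of Kesten [14] and Erickson [10] for random walks with undefined mean, and Lemma 4.3 is an adapted counterpart of a lemma of Pruitt [18]. In Lemma 4.2 we replace a policy by a Markov policy with the same occupation measure, following Borkar [6]. Policies frozen outside a ball, which appear in Section 6, are also used in [2].

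Section 2 gives an example to which the Lyapunov and near-monotonicity conditions do not apply. The model is described in Section 3, and excursions are studied in Section 4. Section 5 contains the existence theorems and Section 6 treats the HJB equations. Section 7 concludes, and the Appendix proves Lemma 4.3.

## 2. A Motivating Example

Let $X(t)\in\mathbb R$ be the deviation of a plant from its set point. Deviations are harmless in mode $0$ and expensive in mode $1$, and the mode rarely changes when the deviation is large. With $u\in[0,1]$, let

$$dX=-u\tanh X\,dt+dW,\qquad \lambda_{01}=\lambda_{10}=\varepsilon(x):=(1+|x|)^{-3},\qquad c(x,i,u)=u^2+i\,x^{12}.$$

The policy $u\equiv1$ is stable and has finite cost, since $X$ then has invariant density proportional to $\cosh^{-2}x$. The policy $u\equiv0$ is unstable and costs nothing in mode $0$.

Near-monotonicity, the Lyapunov conditions of [12], and the switching analogues of the mixed hypotheses of [1], [2], [5] each provide a $C^2$ function $w\ge0$ and a number $\theta>0$ such that

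$$L^uw\le c-\theta\quad\text{for all }u\text{ and all large }|x|,\tag{2.1}$$

where $L^u$ is the generator (3.1). No such function exists here. Taking $u=0$ and $i=0$, we see that $w_0=w(\cdot,0)$ would satisfy $w_0''\le2\varepsilon w_0-2\theta$. Since $\int^\infty x\varepsilon(x)dx<\infty$, Gronwall's inequality gives $w_0(x)=O(x)$. Hence $w_0''\le-\theta$ for large $x$, which is impossible for a nonnegative function.

The same argument shows that, under $u\equiv0$, the time from $\alpha$ until the first switch or return has infinite mean. Otherwise its mean would solve $w_0''=2\varepsilon w_0-2$. Thus $EG=\infty$ for every $\theta>0$, and (1.6) would fail if $H$ were replaced by a constant.

Nevertheless $\rho_\infty=\infty$. Fix $a,\theta>0$ and any policy. For large $r$ let $y=r^{1/10}$, and let $\zeta$ be the first time after $\alpha$ at which $|X|=y$. The constants in the following estimates do not depend on the policy.

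(i) The function $f(x)=(x-a)(2y-x)$ satisfies $0\le f\le y^2$ and $L^uf\le-1$ on $[a,y]$. So the mean exit time of $|X|$ from $(a,y)$ is at most $y^2$ from every point. Therefore $P(\beta\wedge\zeta-\alpha>2ky^2)\le2^{-k}$, and $P(\beta\wedge\zeta-\alpha>r/(2\theta))\le Cr^{-2}$.

(ii) The drift points inward. By comparison with Brownian motion, $P(\beta-\zeta>r/(2\theta)\mid\zeta<\beta)\le Cyr^{-1/2}$.

(iii) For $y-2\le|x|\le y+2$ the switching rates lie between $(y+3)^{-3}$ and $1$. Given $\zeta<\beta$, with probability at least $C^{-1}y^{-3}$ the process stays in this range during $[\zeta,\zeta+1]$ and is in mode $1$ during the second half of that interval. On this event $H\ge\frac12(y-2)^{12}\ge r$.

Since $G\le\theta(\beta-\alpha)$, these estimates give

$$P(G>r)\le Cr^{-2}+Cr^{-1/10}P(H\ge r).$$

The right side of (1.6) is at least $\max\{g(r+1),\,r\,g(2r)P(H\ge r)\}$. So (1.6) holds with $g(s)=C'(1+s)^{-11/10}$ for $C'$ large. By Theorems 5.2 and 6.2, a stable, nonrandomized, a.s. optimal policy exists, and it is obtained by minimizing the Hamiltonian in the HJB equations.

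## 3. The Mathematical Model

Let $U$ be a compact metric space and $\mathcal Z=\mathbb R^d\times\mathcal S$. For $z=(x,i)$ put $|z|=\|x\|$, and let

$$K_a=\{z:|z|\le a\},\qquad\tau_a=\inf\{t\ge0:|Z(t)|\ge a\},\qquad\hat\tau_a=\inf\{t\ge0:|Z(t)|\le a\}.$$

The rates satisfy $\lambda_{ij}\ge0$ for $i\neq j$ and $\sum_j\lambda_{ij}=0$. The generator is

$$L^uf(x,i)=\tfrac12\operatorname{tr}\big(\sigma\sigma'\nabla^2f\big)(x,i)+\big\langle b(x,i,u),\nabla f(x,i)\big\rangle+\sum_j\lambda_{ij}(x,u)f(x,j).\tag{3.1}$$

**Assumption 3.1.**

(i) *The functions $b,\sigma,\lambda_{ij}$ are continuous, and locally Lipschitz in $x$ uniformly in $u$. Also $\|b\|+\|\sigma\|\le C(1+\|x\|)$.*

(ii) *The matrix $\sigma\sigma'$ is positive definite at every point.*

(iii) *For every $x$ and all $u_1,\dots,u_N\in U$, the matrix $[\lambda_{ij}(x,u_i)]$ is irreducible.*

*Remark 3.1.* In [12] irreducibility is stated with the same action in all rows. A Markov policy may use different actions in different modes, so the stronger form (iii) is the one needed for hypothesis (A.5) of the Harnack inequality proved there. The two forms agree if $N\le2$, or if the set of positive rates does not depend on $u$.

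An *admissible policy* is a non-anticipative process $v(t)$ with values in the probability measures on $U$. The probability space may depend on the policy, and $b$, $\lambda_{ij}$, $c$ and $L^u$ are extended to measures by integration in $u$. Under a time integral, $c$ stands for $c(Z(t),v(t))$.

A policy is *Markov* if $v(t)=v(Z(t))$ for a Borel map $v$, and *nonrandomized* if its values are Dirac measures. A Markov policy defines a strong Markov process with generator $L^v$ [11]. It is *stable* if this process is positive recurrent. In that case $\eta_v$ is its invariant probability, and

$$\mu[v](dz,du)=\eta_v(dz)\,v(z)(du),\qquad c_v(z)=c(z,v(z)),\qquad\rho_v=\int c_v\,d\eta_v.$$

For any admissible policy, the empirical measures on $\mathcal Z\times U$ are

$$\mu_t(dz,du)=\frac1t\int_0^t\delta_{Z(s)}(dz)\,v(s)(du)\,ds.$$

Vague convergence refers to compactly supported continuous test functions, and $|m|$ is the total mass of $m$. Let $\mathcal M$ be the set of finite nonnegative measures $m$ on $\mathcal Z\times U$ such that $\int L^uf\,dm=0$ for all $f\in C_c^2(\mathcal Z)$. Sobolev exponents always satisfy $d<p<\infty$.

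We use the following standard facts. For (P1) see [9]. For the others see [12, Sections 4, 5 and Appendix], [4, Chapters 2, 3, 5], [13], [15], [20]. They require only local bounds on the coefficients and the absence of explosion.

**(P1)** Conditionally on the past at a finite stopping time, the future is governed by an admissible policy. Conversely, a policy may be continued from a stopping time by a measurable family of admissible policies.

**(P2)** Let $D=B\times\mathcal S$, where $B$ is an open ball, and let $\tau$ be the exit time from $D$. Under every admissible policy, Itô's formula holds in $W^{2,p}(D)$, and $E\int_0^\tau1_A(Z)dt\le C_D\operatorname{Leb}(A)^{1/d}$. If $v$ is Markov and $f,F$ are bounded and Borel, then
$$\varphi(z)=E^v_z\Big[\int_0^\tau f(Z)dt+F(Z(\tau))\Big]$$
belongs to $W^{2,p}_{loc}(D)$ and solves $L^v\varphi=-f$. For smooth $F$ it belongs to $W^{2,p}(D)$ and has boundary values $F$. A nonnegative $\varphi\in W^{2,p}_{loc}(D)$ with $L^v\varphi\le0$ is everywhere positive or identically zero. By Harnack's inequality, the laws $\omega^v_z$ of $Z(\tau)$ satisfy

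$$\omega^v_z\le C\,\omega^v_{z'}\tag{3.2}$$

for $z,z'$ in a compact subset of $D$, with $C$ independent of $v$.

**(P3)** If $v$ is stable, then $\eta_v$ is equivalent to Lebesgue measure, every $K_a$ is reached a.s., and the ergodic theorem holds from every initial law. If a Markov policy is not stable, then $\mu_t\to0$ vaguely a.s. Let $a<a'$, and let $\beta$ be the first visit to $K_a$ after $\tau_{a'}$. If $\sup_{z\in K_a}E^v_z\beta<\infty$, then $v$ is stable. If $v$ is stable, the kernel $P^v_z(Z(\beta)\in\cdot)$ has an invariant law $\pi$ on $K_a$ with $E^v_\pi\beta<\infty$, and

$$\int f\,d\eta_v=\frac{1}{E^v_\pi\beta}\,E^v_\pi\int_0^\beta f(Z)\,dt,\qquad f\ge0.\tag{3.3}$$

**(P4)** A probability measure $\eta(dz)v(z)(du)$ belongs to $\mathcal M$ if and only if $v$ is stable and $\eta=\eta_v$. Under every admissible policy, a.s. all vague limit points of $\mu_t$ as $t\to\infty$ belong to $\mathcal M$.

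**The Optimization Problem.** Assumption 3.1 and the following one are in force from now on.

**Assumption 3.2.** *The cost $c:\mathcal Z\times U\to\mathbb R_+$ is continuous, and some stable Markov policy $v_0$ has $\rho_{v_0}<\infty$.*

Let $\rho^*=\inf\rho_v$, the infimum being over stable Markov policies. A stable policy attaining it is a *minimizer*, and a sequence of stable policies of finite cost with $\rho_{v_n}\to\rho^*$ is a *minimizing sequence*. By (P4),

$$\int c\,dm\ge\rho^*|m|,\qquad m\in\mathcal M.\tag{3.4}$$

A stable Markov policy $v$ is *a.s. optimal* if $\liminf J(T)\ge\rho_v$ a.s. for every admissible policy and every initial law. Equivalently, $v$ is a minimizer and (1.4) holds.

## 4. Excursions and Escape of Mass

Fix $a>0$. Let $\beta_0=\hat\tau_a$. For $k\ge1$, let $\alpha_k$ be the first time after $\beta_{k-1}$ at which $|Z|=2a$, and $\beta_k$ the first time after $\alpha_k$ at which $|Z|=a$. We call $[\beta_{k-1},\beta_k)$ the $k$th cycle and $[\alpha_k,\beta_k)$ the $k$th excursion. The gain and load of this excursion are $G_k$ and $H_k$. Put $n(t)=\#\{k:\alpha_k\le t\}$.

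**Lemma 4.1.** *The following hold uniformly over admissible policies.*

(i) *There are $C,s_0>0$ such that $E\tau_{2a}^2\le C$ and $P(\tau_{2a}\ge s_0)\ge\frac12$ for initial states in $K_a$.*

(ii) *For each $T$, $P(\tau_R\le T)\to0$ as $R\to\infty$, uniformly over initial states in $K_{2a}$.*

(iii) *For each $R$, $E\big(\int_0^{\hat\tau_a}1_{K_R}(Z)dt\big)^2\le C_R$ for all initial states.*

*Proof.* Part (ii) and the second half of (i) follow from the usual moment bounds under linear growth. For large $\kappa$, $L^ue^{\kappa x_1}$ has a positive lower bound on $K_{2a}\times U$. Hence $E\tau_{2a}$ is bounded over all initial states.

Next choose $\Phi\in C^1(\mathbb R_+)$ with $\Phi(0)=0$, $\Phi'\ge1$ and

$$2\Phi'(\|x\|^2)\|\sigma'x\|^2\ge1+2\langle b,x\rangle+\operatorname{tr}\sigma\sigma'\qquad\text{for }\|x\|\ge a.$$

The function $f(z)=\int_{|z|^2}^\infty e^{-\Phi(s)}ds$ takes values in $[0,1]$, and $L^uf\ge e^{-\Phi(|z|^2)}$ for $|z|\ge a$. So the integral in (iii) has uniformly bounded mean. Both second moment bounds now follow from (P1) and the identity $(\int_0^\infty h)^2=2\int_0^\infty h(t)\int_t^\infty h(s)\,ds\,dt$. $\square$

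We repeatedly apply the strong law for martingale differences with bounded second moments to variables attached to the cycles. Together with Lemma 4.1(i) and the Borel-Cantelli lemma, it gives, a.s. on the event that all $\beta_k$ are finite,

$$\limsup_{t\to\infty}\frac{n(t)}t\le C_0:=\frac2{s_0},\qquad\lim_{k\to\infty}\frac{\alpha_k-\beta_{k-1}}{\alpha_k}=0.\tag{4.1}$$

A *cycle rule* is a Borel family $(P_z)_{z\in K_a}$ of laws of admissibly controlled processes with $Z(0)=z$ and $P_z(\beta<\infty)=1$. The next lemma shows that an excursion available from one initial state can be imitated from all others.

**Lemma 4.2.** *Let $Q$ be the law of an admissibly controlled process started at $z_0\in K_a$, with $Q(\beta<\infty)=1$. There is a cycle rule such that*

$$C^{-1}Q\big((G,H)\in\cdot\big)\le P_z\big((G,H)\in\cdot\big)\le C\,Q\big((G,H)\in\cdot\big),\qquad z\in K_a,$$

*where $C$ does not depend on $Q$ or $z_0$.*

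*Proof.* Disintegrate the mean occupation measure of state and action on $[0,\alpha]$ under $Q$ as $m_0(dz)v(z)(du)$. This defines a Markov policy $v$, and $m_0$ is absolutely continuous by (P2). For smooth $F$ put $\varphi(z)=E^v_zF(Z(\tau_{2a}))$. Itô's formula under $Q$ gives

$$E^QF(Z(\alpha))-\varphi(z_0)=\int L^v\varphi\,dm_0=0.$$

Thus $Z(\alpha)$ has the law $\omega^v_{z_0}$ under $Q$.

Let $Q_y$ be the conditional law of the process after $\alpha$, given $Z(\alpha)=y$. For $\omega^v_{z_0}$-almost every $y$ it is admissible, starts at $y$ and reaches $K_a$ a.s. On a Borel null set containing the other $y$, replace it by the law under $v_0$. Define $P_z$ by using $v$ until $\alpha$ and $Q_{Z(\alpha)}$ afterwards. The claim follows from (3.2). $\square$

For $g$ as in (1.6), write $\psi(r)=\int_r^\infty g(s)ds$. The following lemma is proved in the Appendix. It says that large gains are negligible in comparison with the load accumulated *before* them.

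**Lemma 4.3.** *Let $G_n\in[0,\infty]$ and $H_n\in[1,\infty]$ be adapted to a filtration $(\mathfrak G_n)$, and let $\overline H_n=1+H_1+\dots+H_n$. Suppose that on $\{\overline H_{n-1}<\infty\}$ the conditional law of $(G_n,H_n)$ given $\mathfrak G_{n-1}$ satisfies (1.6), with a fixed $g$. Then for each $M>0$, a.s. on the event that all $H_n$ are finite,*

$$\limsup_{n\to\infty}\frac1{\overline H_{n-1}}\sum_{k=1}^n(G_k-M)^+\le2\psi(M).$$

We can now show that mass escaping to infinity is charged at least $\rho_\infty$. We use the convention $0\cdot\infty=0$.

**Theorem 4.1.** *Under every admissible policy, the following holds a.s. Whenever $t_j\to\infty$ and $\mu_{t_j}\to m$ vaguely,*

$$\liminf_{j\to\infty}J(t_j)\ge\int c\,dm+(1-|m|)\rho_\infty.\tag{4.2}$$

*Proof.* It suffices to prove (4.2) with $\theta$ in place of $\rho_\infty$, on the event $\{Z(0)\in K_a\}$, whenever $\mathrm T(a,\theta)$ holds. Indeed, we may then let $a\to\infty$ and $\theta\to\rho_\infty$ along countable sets. By (P1), the inequality (1.6) holds conditionally at the start of each cycle. Letting $r\to\infty$ in it shows that every $G_k$ is a.s. finite.

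Suppose first that some excursion never ends. Then $m=0$ by Lemma 4.1(iii), and $\liminf J(t)\ge\theta$ because the gain of that excursion is finite. This is the required inequality.

Now suppose that all $\beta_k$ are finite. The null sets discarded below depend only on integer parameters $M$ and $R$, and not on $(t_j)$. Passing to a subsequence, we may assume that $J(t_j)\to\ell<\infty$. Since $\overline H_{n(t)-1}\le n(t)+t+tJ(t)$, (4.1) gives

$$\limsup_j\ \overline H_{n(t_j)-1}/t_j\le C_1:=C_0+1+\ell.$$

Call an excursion *long* if its duration exceeds $M^2$, and let $I$ be the union of the long excursions. At most $1+t/M^2$ of them begin by time $t$. Hence

$$\int_{[0,t]\cap I}(\theta-c)\,ds\le M\Big(1+\frac t{M^2}\Big)+\sum_{k\le n(t)}(G_k-M)^+,$$

and Lemma 4.3 yields

$$\limsup_j\frac1{t_j}\int_{[0,t_j]\cap I}(\theta-c)\,ds\le\frac1M+2C_1\psi(M).\tag{4.3}$$

Let $O_k$ be the time spent in $K_R$ during the $k$th excursion. By Lemma 4.1(iii), $(O_k-M)^+$ has bounded second moment and conditional mean at most $C_R/M$. The same splitting, now combined with the martingale strong law, gives

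$$\limsup_{t\to\infty}\frac1t\int_{[0,t]\cap I}1_{K_R}(Z)\,ds\le\frac{1+C_0C_R}M.\tag{4.4}$$

For $R>2a$, the time in $[0,t]\setminus I$ spent outside $K_R$ is at most $M^2$ times the number of excursions $k\le n(t)$ that leave $K_R$ within time $M^2$ of their start. By Lemma 4.1(ii), the conditional probability of this event is at most a number $\delta_R$ which, for fixed $M$, tends to $0$ as $R\to\infty$. The time in question is therefore at most $(M^2C_0\delta_R+o(1))t$. Since $\limsup_j\mu_{t_j}(K_R\times U)\le|m|$, letting $R\to\infty$ gives

$$\limsup_j\ \operatorname{Leb}\big([0,t_j]\setminus I\big)/t_j\le|m|.\tag{4.5}$$

Let $f$ be continuous and supported in $K_R\times U$, with $0\le f\le c$. Split $\int_0^{t_j}(c-\theta)ds$ between $I$ and its complement. By (4.3)–(4.5),

$$\ell-\theta\ge\int f\,dm-\theta|m|-\frac{\|f\|_\infty(1+C_0C_R)+1}{M}-2C_1\psi(M).$$

Let $M\to\infty$, and then let $f\uparrow c$. $\square$

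Conversely, a controller can exploit any failure of the test.

**Theorem 4.2.** *If $\mathrm T(a,\theta)$ fails for some $a$, there is an admissible policy, depending measurably on the initial state, under which $\liminf J(T)\le\theta$ a.s.*

*Proof.* For one cycle, let $\Delta=\lceil\int_0^\beta(1+c)dt\rceil$. For integers $r\ge1$, define $p_0(r)=0$ and

$$p_{n+1}(r)=\sup\ \inf_{z\in K_a}E_z\big[1_{\{G>r\}}+1_{\{G\le r\}}\,p_n(r+\Delta)\big],\tag{4.6}$$

where the supremum is over cycle rules. By induction, $p_n(r)\in[0,1]$ is nonincreasing in $r$ and nondecreasing in $n$. Let $p_\infty=\lim p_n$. We distinguish two cases.

*Case 1: $p_\infty(n_0)<1$ for some $n_0$.* We show that $\mathrm T(a,\theta)$ holds, contrary to the hypothesis. Put $\nu_j=p_\infty(j)-p_\infty(j+1)$, so that $\nu_j\ge0$ and $\sum_j\nu_j\le1$. Take $Q$ as in Lemma 4.2, together with the cycle rule constructed there. All constants below are independent of $Q$.

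Let $F(i)=\sup_zP_z(\Delta>i)$ for integers $i\ge0$. Since $\Delta\le C\alpha+H$, Lemmas 4.1(i) and 4.2 give

$$F(i)\le C(1+i)^{-2}+C\,Q(2H>i).$$

Thus $F$ is the tail of a finite integer-valued variable $\Delta^*$ which dominates $\Delta$ stochastically under every $P_z$. As $H\ge1$, we also have

$$\overline F(j):=\sum_{0\le i<j}F(i)\le C\,E^Q[H\wedge j],\qquad j\ge1.\tag{4.7}$$

For $r\ge n_0$, (4.6) and Lemma 4.2 imply

$$p_\infty(r)\ge C^{-1}\big(1-p_\infty(n_0)\big)Q(G>r)+E\,p_n(r+\Delta^*).$$

Letting $n\to\infty$, we obtain

$$Q(G>r)\le C\big(p_\infty(r)-E\,p_\infty(r+\Delta^*)\big)=C\sum_{j\ge r}\nu_jF(j-r).\tag{4.8}$$

Fix $n\ge n_0$ and average (4.8) over $r=n,\dots,2n-1$. For $j\ge n$,

$$\frac1n\sum_{r=n}^{j\wedge(2n-1)}F(j-r)\le\frac{4\overline F(j)}j.$$

Indeed, if $j\le4n$, the sum is at most $\overline F(j)$ and $1/n\le4/j$. If $j>4n$, then $j-r>j/2$, and monotonicity of $F$ bounds each term by $2\overline F(j)/j$. With (4.7), this gives

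$$Q(G>2n)\le C_2\sum_{j\ge n}\frac{\nu_j}j\,E^Q[H\wedge j].\tag{4.9}$$

Define

$$g=1_{[0,2n_0+1]}+C_2\sum_{j\ge1}\frac{\nu_j}j\,1_{[0,5j]}.$$

This function is nonincreasing, integrable and independent of $Q$. For real $r<2n_0$, the right side of (1.6) is at least $1$. For $r\ge2n_0$, take $n=\lfloor r/2\rfloor$. If $j\ge n$, then $r\le4j$, so $\int_r^{r+H}1_{[0,5j]}\,ds\ge H\wedge j$. Hence (4.9) implies (1.6) for $Q$.

It remains to treat a policy with $P(\beta=\infty)>0$. Follow it until time $T$, then use $v_0$, and apply what has just been proved. In terms of the original policy,

$$P\Big(\sup_{\alpha\le t<\beta\wedge T}\int_\alpha^t(\theta-c)ds>r\Big)\le E\Big[\int_r^{r+H}g\,ds;\ \beta\le T\Big]+\psi(r)P(\beta>T).$$

Since $H=\infty$ on $\{\beta=\infty\}$, letting $T\to\infty$ gives (1.6). So Case 1 cannot occur.

*Case 2: $p_\infty\equiv1$.* Use $v_0$ until $\beta_0$. With $\Delta_k$ the value of $\Delta$ in the $k$th cycle, put

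$$r_0=1+\Big\lceil\int_0^{\beta_0}c\,dt\Big\rceil,\qquad r_k=r_{k-1}+\Delta_k.$$

Call cycle $k$ a *success* if $G_k>r_{k-1}$. Whatever the current value $r$, there is an $n$ with $p_n(r)>\frac12$. Nearly optimal rules in (4.6) then produce a success within $n$ cycles with conditional probability at least $\frac12$. Only countably many rules are involved, so this procedure can be repeated indefinitely by (P1). It gives infinitely many successes a.s.

If cycle $k$ is a success, there is a $t\in(\alpha_k,\beta_k)$ with

$$\int_{\alpha_k}^t(\theta-c)ds>r_{k-1}\ge\int_0^{\beta_{k-1}}c\,ds.$$

For this $t$,

$$J(t)\le\theta+\frac{\alpha_k-\beta_{k-1}}{\alpha_k}\,\max_{K_{2a}\times U}c,$$

and (4.1) completes the proof. $\square$

## 5. Existence of an Optimal Policy

We begin with the value of the pathwise problem.

**Theorem 5.1.** *For every admissible policy and every initial law,*

$$\liminf_{T\to\infty}J(T)\ge\min\{\rho^*,\rho_\infty\}\quad\text{a.s.}$$

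*For every initial law, some admissible policy attains equality a.s.*

*Proof.* Write $\bar\rho=\min\{\rho^*,\rho_\infty\}$. Along a given path, choose $t_j\to\infty$ such that $J(t_j)$ tends to the lower limit and $\mu_{t_j}$ converges vaguely. The inequality follows from (P4), (3.4) and (4.2).

For each $n$ there is a policy with $\liminf J<\bar\rho+1/n$ a.s. from every initial state. If $\bar\rho=\rho^*$, take a suitable stable Markov policy. Otherwise use Theorem 4.2. Run these policies in succession. Keep the $n$th one for at least one unit of time, and until the first integer time at which the overall average $J$ is less than $\bar\rho+1/n$. Each stage ends a.s., since a finite initial segment does not affect the lower limit. The resulting policy has $\liminf J\le\bar\rho$. $\square$

**Lemma 5.1.** *Let $(v_n)$ be a minimizing sequence with $\mu[v_n]\to m$ vaguely. Then $m\in\mathcal M$ and*

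$$\rho^*\ge\int c\,dm+(1-|m|)\rho_\infty\ge|m|\rho^*+(1-|m|)\rho_\infty.\tag{5.1}$$

*In particular, if $\rho^*<\rho_\infty$, the measures $\mu[v_n]$ of every minimizing sequence are tight.*

*Proof.* The set $\mathcal M$ is closed under vague limits of probability measures, so $m\in\mathcal M$ and (3.4) gives the second inequality. Fix a metric for vague convergence of subprobability measures. By the ergodic theorem we can choose deterministic times $t_n\uparrow\infty$ successively so that, if $v_n$ is used on $[t_{n-1},t_n)$, then

$$P\big(\operatorname{dist}(\mu_{t_n},\mu[v_n])+|J(t_n)-\rho_{v_n}|>1/n\big)\le2^{-n}.$$

Thus $\mu_{t_n}\to m$ and $J(t_n)\to\rho^*$ a.s., and Theorem 4.1 gives the first inequality. If $\rho^*<\rho_\infty$, then (5.1) forces every vague limit point to have mass one. $\square$

**Theorem 5.2.** *The following statements are equivalent.*

(i) *Some stable Markov policy is a.s. optimal.*

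(ii) *Some stable, nonrandomized Markov policy is a.s. optimal.*

(iii) *Either $\rho^*<\rho_\infty$, or $\rho^*=\rho_\infty$ and some minimizing sequence satisfies $\limsup_n\eta_{v_n}(K_R)>0$ for some $R$.*

*When they hold, every minimizer is a.s. optimal.*

*Proof.* By Theorem 5.1, (1.4) is equivalent to $\rho^*\le\rho_\infty$. This proves the last assertion. It also shows that (i) implies (iii), by taking a constant minimizing sequence.

Under (iii), Lemma 5.1 provides a minimizing sequence with a nonzero vague limit $m\in\mathcal M$, and (5.1) gives $\int c\,dm=\rho^*|m|$. By (P4), $m/|m|=\mu[v]$ for a minimizer $v$. Hence (i) holds.

Finally, if a minimizer exists, so does a nonrandomized one. This is Theorem 6.1(iii), whose proof does not use the present section. So (i) and (ii) are equivalent. $\square$

The strict inequality has a characterization of its own.

**Theorem 5.3.** *Let $h\in C_c(\mathcal Z)$ be nonnegative and not identically zero. The following statements are equivalent.*

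(i) $\rho^*<\rho_\infty$.

(ii) *There is a $\delta>0$ such that a stable, nonrandomized, a.s. optimal Markov policy exists for every nonnegative cost $c+f$ with $f\in C_c(\mathcal Z\times U)$ and $\|f\|_\infty<\delta$.*

(iii) *For some $\epsilon>0$, a stable a.s. optimal Markov policy exists for the cost $c+\epsilon h$.*

*Proof.* Adding $f$ changes $\rho^*$ by at most $\|f\|_\infty$. It does not change $\rho_\infty$, since it does not change (1.5) for large $a$. So (i) implies (ii) by Theorem 5.2, and (ii) clearly implies (iii). If $v$ is as in (iii), then (P3) and Theorem 5.1 give

$$\rho^*\le\rho_v<\rho_v+\epsilon\int h\,d\eta_v\le\rho_\infty.\qquad\square$$

The next criterion is often the quickest way to verify the test.

**Lemma 5.2.** *Let $\theta\ge0$. Suppose that $w\in C^2(\mathcal Z)$, $w\ge1$, $\kappa>0$, and $L^uw\le\kappa(c-\theta)w$ outside a compact set, for all $u$. Then $\rho_\infty\ge\theta$.*

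*Proof.* For large $a$, the process $w(Z(t))\exp\big(\kappa\int_\alpha^t(\theta-c)ds\big)$, started at $\alpha$ and stopped at $\beta$, is a nonnegative supermartingale. Hence $P(G>r)\le Ce^{-\kappa r}$ with $C=\max_{K_{2a}}w$. Since $H\ge1$, (1.6) holds with $g(s)=Ce^{\kappa(1-s)}$. $\square$

*Remark 5.1.* Several earlier hypotheses imply $\rho^*<\rho_\infty$ directly.

(a) Under near-monotonicity, condition (C3) of [12], take $w\equiv1$ and $\theta$ slightly larger than $\rho^*$.

(b) Under condition (C1) of [12], add $1$ to the Lyapunov function and take $\kappa$ small. This works for every $\theta$, so $\rho_\infty=\infty$.

(c) Under Assumption 3.1 of [1], in the notation used there, take $w=\exp\big(\epsilon\int_0^{\mathcal V}(1+\phi(s))^{-1}ds\big)$ with $\epsilon$ small. Near infinity, $L^uw/w$ is less than a negative constant off $\mathcal K$. On $\mathcal K$ it is at most $o(c)$, and $c\to\infty$. Again $\rho_\infty=\infty$.

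(d) If the return times to balls have second moments bounded uniformly over policies and compact sets of initial states, as in [4, Theorem 3.4.11], then $P(G>r)\le Cr^{-2}$ and $\rho_\infty=\infty$.

More generally, by Theorem 5.3, any sufficient condition that survives a small increase of the cost on a compact set must imply $\rho^*<\rho_\infty$.

**Example 5.1.** Suppose that the rates are constant, with stationary law $(\pi_i)$, and let $c_i=\liminf_{\|x\|\to\infty}\min_uc(x,i,u)$. Then

$$\rho_\infty\ge\sum_i\pi_ic_i.\tag{5.2}$$

To see this, let $0\le\theta<\sum_i\pi_ic_i$, and choose real numbers $c_i'<c_i$ with $\bar c:=\sum_i\pi_ic_i'>\theta$. Solve $\sum_j\lambda_{ij}y_j=c_i'-\bar c$ with $y_j\ge0$. Lemma 5.2 applies to $w(x,i)=1+\kappa y_i$ for small $\kappa$.

Equality holds in (5.2) if $c(x,i,u)\to c_i<\infty$ uniformly in $u$ and some Markov policy is unstable. Indeed, under that policy $\mu_t\to0$ and $J(t)\to\sum_i\pi_ic_i$, so Theorem 4.1 gives the reverse inequality. For such models the sharp threshold is the average of the $c_i$, whereas near-monotonicity uses their minimum.

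**Example 5.2.** The remaining cases in Theorem 5.2 all occur. Let $N=1$, $U=[-1,1]$ and $dX=u\,dt+dW$. For each of the three costs below, $u\equiv1$ gives $\mu_t\to0$ and $J(t)\to0$, so $\rho_\infty=0$.

If $c\equiv0$, then $\rho^*=\rho_\infty$ and every stable policy is a.s. optimal. If $c=e^{-x^2}$, the policies $u=-n^{-1}\tanh x$ show that $\rho^*=\rho_\infty$, but there is no minimizer. If $c=1-u\tanh x$, Itô's formula for $\log\cosh x$ and recurrence give $\rho_v\ge1$ for every stable $v$, so $\rho^*>\rho_\infty$.

## 6. Hamilton-Jacobi-Bellman Equations

The HJB equations are

$$\min_{u\in U}\big\{L^uV(z)+c(z,u)\big\}=\rho\quad\text{a.e. in }\mathcal Z.\tag{6.1}$$

Solutions are understood in $W^{2,p}_{loc}(\mathcal Z)$. A Markov policy is a *minimizing selector* for $V$ if it attains the minimum a.e. Under our assumptions $V$ need not be bounded below, and no common Lyapunov function is available. We therefore construct $V$ from the Poisson equation of a minimizer.

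For a stable policy $v$ and $f\ge0$, define

$$\Gamma^vf(z)=E^v_z\int_0^{\hat\tau_1}f(Z)\,dt,\qquad\Theta_v=1+\Gamma^v(1+c_v).$$

**Lemma 6.1.** *Let $v$ be stable, with $\rho_v<\infty$.*

(i) *If $f\ge0$ is locally bounded and $\eta_v$-integrable, then $\Gamma^vf$ is locally bounded. Outside $K_1$ it belongs to $W^{2,p}_{loc}$ and solves $L^v\Gamma^vf=-f$.*

(ii) *There is a function $V_v$, belonging to $W^{2,p}_{loc}(\mathcal Z)$ for all $p$, such that $L^vV_v+c_v=\rho_v$, $|V_v|\le C\Theta_v$, and*

$$V_v(z)=E^v_z\Big[\int_0^{\hat\tau_a}(c-\rho_v)\,dt+V_v\big(Z(\hat\tau_a)\big)\Big],\qquad a\ge1.\tag{6.2}$$

(iii) *If $\varphi\in W^{2,p}_{loc}(\mathcal Z)$, $L^v\varphi\ge0$ and $\varphi\le C\Theta_v$, then $\varphi$ is constant.*

*Proof.* (i) Let $R>2$, and let $\omega_z$ be the law of $Z(\tau_R)$ under $v$. By (3.3) with radii $1$ and $R$, the integral $\int\Gamma^vf\,d\omega_z$ is finite for some $z\in K_1$. By (3.2) it is bounded on $K_{R/2}$. Local boundedness follows from

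$$\Gamma^vf(z)\le E^v_z\int_0^{\tau_R}f(Z)dt+\int\Gamma^vf\,d\omega_z.$$

The strong Markov property and (P2), applied on small balls, give the equation.

(ii) Take radii $1$ and $2$ in (P3), and let $\mathcal P$ be the cycle kernel on $K_1$. The function $k(z)=E^v_z\int_0^\beta(c-\rho_v)dt$ is bounded by (i), and $\int k\,d\pi=0$ by (3.3). By (3.2), $\mathcal P(z,\cdot)\ge C^{-1}\mathcal P(z',\cdot)$ for $z,z'\in K_1$. This is Doeblin's condition, so $V_v=\sum_{n\ge0}\mathcal P^nk$ converges uniformly on $K_1$ and satisfies $V_v=k+\mathcal PV_v$.

Extend $V_v$ to $\mathcal Z$ by (6.2) with $a=1$. Then $|V_v|\le C\Theta_v$. The strong Markov property gives (6.2) for all $a\ge1$, and also

$$V_v(z)=E^v_z\Big[\int_0^{\tau_2}(c-\rho_v)dt+V_v(Z(\tau_2))\Big],\qquad|z|<2.$$

The analogous identity holds on small balls outside $K_1$. Now apply (P2).

(iii) By Itô's formula, $\varphi(z)\le E^v_z\varphi(Z(\hat\tau_1\wedge\tau_R))$. As $R\to\infty$, dominated convergence gives

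$$E^v_z\big[\Theta_v(Z(\tau_R));\,\tau_R<\hat\tau_1\big]=E^v_z\Big[1+\int_{\tau_R}^{\hat\tau_1}(1+c)dt;\ \tau_R<\hat\tau_1\Big]\to0.$$

Hence $\varphi\le\max_{K_1}\varphi$, and $\varphi$ is constant by the strong maximum principle in (P2). $\square$

**Lemma 6.2.** *Let $v$ be stable with $\rho_v<\infty$, and let the Markov policy $v'$ agree with $v$ outside $K_a$, where $a\ge1$. Then $v'$ is stable and*

$$\rho_{v'}=\rho_v+\int e\,d\eta_{v'},\qquad e:=L^{v'}V_v+c_{v'}-\rho_v.$$

*Proof.* Use cycles with radii $a$ and $2a$. The two policies agree during excursions, so Lemmas 4.1(i) and 6.1(i) bound $E^{v'}_z\int_0^\beta(1+c)dt$ on $K_a$. By (P3), $v'$ is stable and has finite cost.

The function $e$ is bounded and vanishes a.e. outside $K_a$. Itô's formula on $[0,\alpha]$ and (6.2) on $[\alpha,\beta]$ give

$$V_v(z)=E^{v'}_z\Big[\int_0^\beta\big(c-\rho_v-e(Z)\big)dt+V_v(Z(\beta))\Big].$$

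Integrate against the invariant law of the cycle kernel of $v'$, and use (3.3). $\square$

The next lemma shows that the Poisson solution does not depend on the minimizer. If it did, alternating between two minimizers would cost less than $\rho^*$.

**Lemma 6.3.** *If $v_1$ and $v_2$ are minimizers, then $V_{v_1}-V_{v_2}$ is constant.*

*Proof.* Write $V_i=V_{v_i}$, and suppose that the difference is not constant. After adding a constant to $V_1$, we can find $a\ge1$, $\delta>0$ and compact sets $A_1,A_2\subset\{|z|<a\}$ with nonempty interiors such that

$$V_1-V_2\ge\delta\ \text{ on }A_1,\qquad V_2-V_1\ge\delta\ \text{ on }A_2.$$

Start with $|Z(0)|=a$. Use $v_1$ until $A_1$ is hit, then $v_2$ until $A_2$ is hit, then $v_1$ again, and so on. Let $\iota(t)$ be the index in use. There are finitely many changes in bounded time, and none during an excursion. Each change lowers $V_{\iota(t)}(Z(t))$ by at least $\delta$.

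By (P2), $E^{v_i}_z\int_0^{\tau_{2a}}1_{A_i}(Z)dt$ is continuous and positive on $K_a$. It is at most a constant times the probability of hitting $A_i$ before $\tau_{2a}$. So every cycle contains a change with conditional probability at least some $q>0$. Apply Itô's formula between changes on $[\beta_{k-1},\alpha_k]$, and (6.2) on $[\alpha_k,\beta_k]$. Summing over $k\le n$ gives

$$E\int_0^{\beta_n}(c-\rho^*)\,dt\le C-nq\delta.\tag{6.3}$$

Let $m_n$ be $1/n$ times the mean occupation measure of state and action on $[0,\beta_n]$. Choose a continuous $f\ge1$ which tends to infinity with $|z|$ and is integrable for both $\eta_{v_1}$ and $\eta_{v_2}$. By Lemma 6.1(i), $\sup_n\int f\,dm_n<\infty$, so $(m_n)$ has a weak limit point $m$.

For $\varphi\in C_c^2(\mathcal Z)$ we have $|\int L^u\varphi\,dm_n|\le2\|\varphi\|_\infty/n$. Hence $m\in\mathcal M$. By (6.3) and lower semicontinuity, $\int(c-\rho^*)dm\le-q\delta$. This contradicts (3.4). $\square$

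**Lemma 6.4.** *Let $v^*$ be a minimizer, and let $v$ be a Markov policy with $L^vV_{v^*}+c_v=\rho^*$ a.e. Let $v_n$ equal $v$ on $K_n$ and $v^*$ elsewhere. Then each $v_n$ is a minimizer. If $\{\eta_{v_n}\}$ is tight, then $v$ is a minimizer.*

*Proof.* The first assertion is Lemma 6.2 with $e=0$. For $A\subset K_a$, formula (3.3), the occupation estimate in (P2) and Lemma 4.1(i) give $\eta_{v_n}(A)\le C_a\operatorname{Leb}(A)^{1/d}$, uniformly in $n$. By tightness and the Dunford-Pettis theorem, a subsequence of the densities converges weakly in $L^1$ to the density of a probability measure $\eta$.

For $\varphi\in C^2_c(\mathcal Z)$ we have $L^{v_n}\varphi=L^v\varphi$ when $n$ is large, so $\int L^v\varphi\,d\eta=0$. By (P4), $v$ is stable and $\eta_v=\eta$. Finally, for each $R$,

$$\int_{K_R}c_v\,d\eta=\lim\int_{K_R}c_{v_n}\,d\eta_{v_n}\le\rho^*.\qquad\square$$

**Theorem 6.1.** *Suppose that a minimizer exists. Then (6.1) has a solution $(V,\rho^*)$ with the following properties.*

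(i) *Every minimizer $v$ is a minimizing selector for $V$, and $|V|\le C_v\Theta_v$.*

(ii) *If $(\varphi,\rho)$ solves (6.1), $\rho\ge\rho^*$, and $\varphi\le C\Theta_v$ for some minimizer $v$, then $\rho=\rho^*$ and $\varphi-V$ is constant.*

(iii) *Some nonrandomized minimizing selector for $V$ is a minimizer.*

*If $c$ is locally Lipschitz in $x$, uniformly in $u$, then $V\in C^2(\mathcal Z)$.*

*Proof.* Let $v^*$ be a minimizer and put $V=V_{v^*}$. Then $V$ is of class $C^1$, and the second order part of $L^u$ does not involve $u$. So the sets $A(z)$ of actions minimizing $L^uV+c$ are nonempty and compact, and they have a closed graph.

Let $v'$ be a Borel selection from $A(z)$ on $K_a$, and equal to $v^*$ elsewhere. In Lemma 6.2 we then have $e\le0$, while $\rho_{v'}\ge\rho^*$. Since $\eta_{v'}$ is equivalent to Lebesgue measure, $e=0$ a.e. As $a$ is arbitrary, $(V,\rho^*)$ solves (6.1).

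Part (i) follows from Lemmas 6.3 and 6.1(ii). In (ii) we have $L^v(\varphi-V)\ge\rho-\rho^*\ge0$ and $\varphi-V\le C'\Theta_v$. By Lemma 6.1(iii), $\varphi-V$ is constant, and hence $\rho=\rho^*$.

For (iii), choose a continuous $\eta_{v^*}$-integrable function $f\ge1$ which tends to infinity with $|z|$, and put $w=\Gamma^{v^*}f$. By measurable selection there is a Borel map $v(z)\in A(z)$ which, for $|z|>1$, minimizes $L^uw(z)$ over $u\in A(z)$. The measure $v^*(z)$ is carried by $A(z)$ for a.e. $z$. Therefore

$$L^vw\le L^{v^*}w=-f\quad\text{a.e. outside }K_1.$$

The policies $v_n$ of Lemma 6.4 also satisfy $L^{v_n}w\le-f$ there, so $E^{v_n}_z\int_0^{\hat\tau_2}f(Z)dt\le w(z)$. Formula (3.3) with radii $2$ and $4$, together with Lemma 4.1(i), now gives $\sup_n\int f\,d\eta_{v_n}<\infty$. Thus $\{\eta_{v_n}\}$ is tight, and $v$ is a minimizer by Lemma 6.4.

Finally, $\nabla V$ is locally Hölder continuous. If $c$ is locally Lipschitz, the minimum of the lower order terms in (6.1) is also locally Hölder continuous, and Schauder theory [13] gives $V\in C^2$. $\square$

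**Theorem 6.2.** *Suppose that $\rho^*<\rho_\infty$. Then Theorem 6.1 applies, and its solution $V$ has the following further properties.*

(i) *A Markov policy is stable and a.s. optimal if and only if it is a minimizing selector for $V$.*

(ii) *If $(\varphi,\rho)$ solves (6.1), $\rho\le\rho^*$, and $\varphi$ is bounded below, then $\rho=\rho^*$ and $\varphi-V$ is constant.*

*Proof.* By Theorem 5.2, minimizers exist and are exactly the stable a.s. optimal policies. They are minimizing selectors by Theorem 6.1(i). Conversely, let $v$ be a minimizing selector. The policies $v_n$ of Lemma 6.4 form a minimizing sequence, which is tight by Lemma 5.1. So $v$ is a minimizer.

For (ii), let $v$ be a minimizing selector for $\varphi$. Itô's formula, localization and the lower bound on $\varphi$ give $E^v_zJ(T)\le\rho+C_z/T$. By Fatou's lemma,

$$E^v_z\liminf_{T\to\infty}J(T)\le\rho<\rho_\infty.$$

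If $v$ were not stable, (P3) and Theorem 4.1 would give $\liminf J\ge\rho_\infty$ a.s. Thus $v$ is stable and $\rho_v\le\rho$. It follows that $v$ is a minimizer and $\rho=\rho^*$. Now $L^v(V-\varphi)=0$ and $V-\varphi\le C\Theta_v$, so Lemma 6.1(iii) applies. $\square$

*Remark 6.1.* For a near-monotone cost, (6.2) with $a$ large shows that $V$ is bounded below. Theorems 6.1 and 6.2 then recover the conclusions of [12, Theorems 6.2 and 6.3], without boundedness of the cost.

## 7. Conclusions

Under Assumptions 3.1 and 3.2, the pathwise ergodic control problem is governed by the two numbers $\rho^*$ and $\rho_\infty$. Their minimum is the least achievable lower limit of the average cost. If $\rho^*<\rho_\infty$, a stable, nonrandomized, a.s. optimal policy exists and the HJB equations identify all stable optimal policies. If $\rho^*>\rho_\infty$, some admissible policy a.s. has a lower limit strictly below $\rho^*$. If the two are equal, an a.s. optimal stable policy exists exactly when some minimizing sequence retains part of its mass.

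## Appendix

We prove Lemma 4.3. All terms with index $n$ below are taken to be zero on $\{\overline H_{n-1}=\infty\}$, and $\psi(\infty)=0$. For $0<s\le1$ put

$$q_n(s)=\psi(s\overline H_{n-1})-\psi(s\overline H_{n-1}+H_n)\in[0,\psi(0)].$$

Since $g$ is nonincreasing, $s\int_r^{r+H}g\le\int_r^{r+sH}g$. Thus $s\,q_n(s)\le\psi(s\overline H_{n-1})-\psi(s\overline H_n)$, and summing gives

$$\sum_ns\,q_n(s)\le\psi(0).\tag{A.1}$$

By hypothesis, $P(G_n>s\overline H_{n-1})\le Eq_n(s)$. Taking $s=1$, we see from (A.1) and the Borel-Cantelli lemma that a.s.

$$G_n\le\overline H_{n-1}\quad\text{for all large }n.\tag{A.2}$$

Define

$$Y_n=\int_0^{\overline H_{n-1}}1_{\{r>M\}}1_{\{G_n>r\}}\,dr,\qquad D_n=\int_0^{\overline H_{n-1}}1_{\{r>M\}}\big(\psi(r)-\psi(r+H_n)\big)dr.$$

By (A.1),

$$\sum_nE\Big(\frac{Y_n}{\overline H_{n-1}}\Big)^2\le\sum_n\int_0^12s\,P(G_n>s\overline H_{n-1})\,ds\le2\psi(0).$$

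Also,

$$\Big(\frac{D_n}{\overline H_{n-1}}\Big)^2\le\Big(\int_0^1q_n(s)ds\Big)^2=2\int_0^1q_n(s)\int_0^sq_n(t)\,dt\,ds\le2\psi(0)\int_0^1s\,q_n(s)\,ds,$$

and the sum of these terms over $n$ is at most $2\psi(0)^2$.

The bounded variables $\xi_n=(Y_n-D_n)/\overline H_{n-1}$ therefore satisfy $\sum_nE\xi_n^2<\infty$. Hence the martingale series $\sum_n\big(\xi_n-E[\xi_n\mid\mathfrak G_{n-1}]\big)$ converges a.s. By (1.6), $E[\xi_n\mid\mathfrak G_{n-1}]\le0$. On the event that all $H_n$ are finite, Kronecker's lemma with the weights $\overline H_{n-1}\uparrow\infty$ gives

$$\limsup_{n\to\infty}\frac1{\overline H_{n-1}}\sum_{k=1}^n(Y_k-D_k)\le0.\tag{A.3}$$

From its definition, $D_k\le\psi(M)\overline H_{k-1}$. We also have

$$D_k\le\int_0^{H_k}\int_M^\infty g(r+t)\,dr\,dt\le\psi(M)H_k.$$

Using the first bound for $k=n$ and the second for $k<n$, we get

$$\sum_{k=1}^nD_k\le2\psi(M)\overline H_{n-1}.\tag{A.4}$$

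By (A.2), $Y_k=(G_k-M)^+$ for all large $k$. The finitely many remaining $G_k$ are a.s. finite, as one sees by letting $r\to\infty$ in (1.6). The lemma now follows from (A.3) and (A.4). $\square$
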